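# The Minimal Number of States in Algebraic Auxiliary Systems for Lyapunov Matrices with Distributed Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n$-dimensional linear system with one constant delay and a distributed delay whose kernel has an exponential realization of order $n_d$. Gumussoy and Abu-Khalaf obtain its Lyapunov matrix from a delay-free system with $2n^2+4nn_d$ states and algebraic split-boundary conditions. We find the least possible number of states, in the worst case over kernels of order $n_d$. The minimum is taken over linear time-invariant two-point problems with any number of boundary conditions and with coefficients semialgebraic in the system data. If the coefficients are continuous, or just locally bounded and locally well conditioned, the minimum is $2n^2+3nn_d$ for symmetric weights, and $2n^2+4nn_d$ for arbitrary weights when $n\ge2$. Without this requirement it is $2n^2+2nn_d$. The lower bounds already hold near one explicit exponentially stable system.

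## I. Introduction

Let $h>0$ and $A_D(\theta)=C_de^{A_d\theta}B_d$, where $A_d$ is $n_d\times n_d$. The Lyapunov matrix of the real $n$-dimensional system

$$\dot x(t)=A_0x(t)+A_1x(t-h)+\int_{-h}^0A_D(\theta)x(t+\theta)\,d\theta\tag{1}$$

for a weight $Q=Q^\intercal$ is the continuous solution of

$$\begin{gathered}\dot P(\tau)=P(\tau)A_0+P(\tau-h)A_1+\int_{-h}^0P(\tau+\theta)A_D(\theta)\,d\theta,\qquad 0\le\tau\le h,\\ P(-\tau)=P(\tau)^\intercal,\qquad \dot P(0^+)-\dot P(0^-)=-Q.\end{gathered}\tag{2}$$

For a stable system, $P$ determines the cost $\int_0^\infty x^\intercal Qx\,dt$ of every initial function [1].

Analytic methods replace (2) by a delay-free auxiliary system

$$\dot w=Ew,\qquad F_1w(0)+F_2w(h)=G\,vec(Q),\qquad vec(P(\tau))=Hw(\tau).\tag{3}$$

The system of Gumussoy and Abu-Khalaf [2] has $2n^2+4nn_d$ states. Its matrices are polynomial in $(A_0,A_1,C_d)$, and it is uniquely solvable for every stable system. However, at least $2nn_d$ of its state directions are invisible in the output, so one may ask whether they are needed.

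We answer this for all systems (3) whose matrices are semialgebraic in $(A_0,A_1,C_d)$. Their dependence on $(h,A_d,B_d)$ and their number of boundary conditions are unrestricted. Call such a system *regular* if its matrices and the pseudoinverse of $F_1+F_2e^{Eh}$ are locally bounded. A uniquely solvable system with continuous coefficients is always regular. In the worst case over $(A_d,B_d)$, the exact answers are as follows.

| Requirement | Least number of states |
|---|---|
| regularity not required | $2n^2+2nn_d$ |
| regular, symmetric $Q$ | $2n^2+3nn_d$ |
| regular, arbitrary $Q$, $n\ge2$ | $2n^2+4nn_d$ |

The system of [2] also accepts nonsymmetric $Q$, and for $n\ge2$ it is optimal for that task. Symmetry of $Q$ saves exactly $nn_d$ states.

Counting the exponentials in $P$ gives only the first row. For the other two, a transcendence argument shows that any algebraic boundary conditions must accept certain pairs of boundary values. When eigenvalues of $A_d$ approach characteristic roots of (1), the observable parts of these pairs nearly form homogeneous solutions of (3). Only unobservable states can then keep the problem well conditioned.

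Earlier work and notation are collected in Section II. The bounds are proved in Section III. Section IV turns the optimal system for symmetric weights into a square linear equation and gives an example. Section V concludes.

## II. Background

### A. Origins of the Problem

Kharitonov [3] proposed an auxiliary system whose additional states are weighted integrals of $P$ over a full delay window. Abu-Khalaf and Gumussoy [4] showed that its boundary conditions are linearly dependent. Aliseyko [5] restored uniqueness by adding integral conditions. In the present notation this approach uses the $2n^2+2nn_d$ states of (6) below. In [2], each window is split in two, which makes the boundary conditions algebraic at the price of $2nn_d$ more states. Rewriting (1) as a larger system with a constant delay is another route, but it fails for some systems [6].

Away from resonance, exponentially weighted integrals of $P$ can be recovered from boundary values by a linear solve. Aleksandrova [7, Sec. 6.2] does this for commensurate delays, notes the resonant case, and treats it with a larger matrix exponential. These works concern particular constructions. We know of no earlier lower bound for kernels of the present form that applies to all constructions.

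Three ideas used below have precedents. Exponential solutions with rank-one coefficients go back, for a constant delay, to Castelan and Infante [8]. The midpoint parametrization in Section IV is that of Jarlebring and Poloni [9]. In realization theory it is known that a minimal boundary value system need not be observable [10]. Here unobservable states are forced by the dependence on parameters, since a single fixed system (1) needs only the states of (6).

### B. Notation

We write $\mathbb S^n$ for the real symmetric matrices, $\mathbf e_i$ for the unit vectors, $vec$ for column stacking, and $K^+$ for the pseudoinverse of $K$. Matrix and vector norms are Euclidean. The bracket $[\,\cdot\,]$ equals $1$ if its condition holds and $0$ otherwise. We put

$$C_h=C_de^{-A_dh},\qquad n_0=2n^2+2nn_d.$$

The *spectrum condition* holds if (1) has no characteristic root $\lambda$ for which $-\lambda$ is also a root. Maps that are linear in $Q$ are extended to complex $Q$.

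## III. Main Result

Section III-A defines the class of auxiliary systems. Section III-B proves the lower bounds, and Section III-C attains them.

### A. Algebraic Auxiliary Systems

The system of [2], called the ODEc there, is

$$\begin{aligned}
\dot\Omega_1&=\Omega_1A_0+\Omega_2A_1+(\Omega_3+\Omega_4)B_d,\\
\dot\Omega_2&=-A_1^\intercal\Omega_1-A_0^\intercal\Omega_2-B_d^\intercal(\Omega_5+\Omega_6),\\
\dot\Omega_3&=-\Omega_3A_d+\Omega_1C_d,\qquad \dot\Omega_4=-\Omega_4A_d-\Omega_2C_h,\\
\dot\Omega_5&=A_d^\intercal\Omega_5+C_h^\intercal\Omega_1,\qquad\ \ \dot\Omega_6=A_d^\intercal\Omega_6-C_d^\intercal\Omega_2,
\end{aligned}\tag{4a}$$

$$\Omega_1(0)=\Omega_2(h),\qquad \dot\Omega_1(0)-\dot\Omega_2(h)=-Q,\tag{4b}$$

$$\Omega_3(0)=\Omega_4(h)=0,\qquad\Omega_5(0)=\Omega_6(h)=0.\tag{4c}$$

Derivatives in boundary conditions stand for the corresponding right-hand sides. The last four differential equations together with (4c) are equivalent to

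$$\begin{aligned}
\Omega_3(\tau)&=\int_{-\tau}^0\Omega_1(\tau+\theta)C_de^{A_d\theta}d\theta,&
\Omega_4(\tau)&=\int_{-h}^{-\tau}\Omega_2(\tau+\theta+h)C_de^{A_d\theta}d\theta,\\
\Omega_5(\tau)&=\int_{-h}^{\tau-h}(C_de^{A_d\theta})^\intercal\Omega_1(\tau-\theta-h)d\theta,&
\Omega_6(\tau)&=\int_{\tau-h}^{0}(C_de^{A_d\theta})^\intercal\Omega_2(\tau-\theta)d\theta.
\end{aligned}\tag{5}$$

We use two results of [2].

1. The square matrix obtained from (4b) and (4c) by eliminating the values at $h$ is nonsingular exactly under the spectrum condition [2, Thm. 1, Cor. 2]. The spectrum condition is therefore open, and under it (4) has one solution for every $Q$, symmetric or not. We denote its component $\Omega_1$ by $P_Q$.
2. For symmetric $Q$, this solution satisfies $(\Omega_2,\Omega_5,\Omega_6)(\tau)=(\Omega_1^\intercal,\Omega_4^\intercal,\Omega_3^\intercal)(h-\tau)$, and $P_Q=P$ on $[0,h]$ [2, Lem. 3, Thm. 2].

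With $\Gamma=\Omega_3+\Omega_4$ and $\Sigma=\Omega_5+\Omega_6$, (4a) yields a closed system with $n_0$ states:

$$\begin{aligned}
\dot\Omega_1&=\Omega_1A_0+\Omega_2A_1+\Gamma B_d,&\dot\Omega_2&=-A_1^\intercal\Omega_1-A_0^\intercal\Omega_2-B_d^\intercal\Sigma,\\
\dot\Gamma&=-\Gamma A_d+\Omega_1C_d-\Omega_2C_h,&\dot\Sigma&=A_d^\intercal\Sigma+C_h^\intercal\Omega_1-C_d^\intercal\Omega_2.
\end{aligned}\tag{6}$$

**Definition 1.** Fix $h,A_d,B_d$, and let $\mathcal Q$ be $\mathbb S^n$ or $\mathbb R^{n\times n}$. An *algebraic auxiliary system* with $N$ states is a system (3) with $w\in\mathbb R^N$ and any fixed number of boundary conditions, whose matrices are real semialgebraic functions of the data $d=(A_0,A_1,C_d)$. Put $K=F_1+F_2e^{Eh}$, and let $\mathcal D$ be an open set of data satisfying the spectrum condition.

- The system is *valid* on $\mathcal D$ if, for all $d\in\mathcal D$ and $Q\in\mathcal Q$, it has exactly one solution $w$, and $Hw=vec(P_Q)$.
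- It is *regular* on $\mathcal D$ if it is valid and $E,F_1,F_2,G,H,K^+$ are locally bounded on $\mathcal D$.

Semialgebraic functions include everything obtained by finitely many arithmetic operations, choices of polynomial roots, and case distinctions by inequalities. For a valid system, $K$ has full column rank and $w(0)=K^+G\,vec(Q)$. Hence a valid system with continuous coefficients is regular.

For $w\in\mathbb C^N$, let $\mathcal Ow$ be the $n\times n$ matrix function of $\tau$ whose vectorization is $He^{E\tau}w$. We will bound both terms of $N=\operatorname{rank}\mathcal O+\dim\ker\mathcal O$.

### B. Lower Bounds

Let $\alpha_1,\dots,\alpha_{n_d}$ be distinct numbers in the open left half-plane, forming a set closed under conjugation. Take a real controllable pair $(A_d,\mathbf f)$ with these eigenvalues, and let $B_d=\mathbf f\mathbf e_1^\intercal$. We restrict the data to the family

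$$A_0=\operatorname{diag}(a_i)+\eta\,\mathbf e_2\mathbf e_1^\intercal,\qquad A_1=\operatorname{diag}(b_i),\qquad C_d=\mathbf e_1\mathbf c^\intercal,\tag{7}$$

with real parameter vector $\xi=(a,b,\mathbf c,\eta)$. For $n=1$, $\eta$ and all terms containing it are omitted.

The kernel is $\sum_jg_je^{\alpha_j\theta}\mathbf e_1\mathbf e_1^\intercal$, where $g$ is an invertible complex-linear function of $\mathbf c$. Real $\mathbf c$ correspond to conjugate-symmetric $g$. The realization is minimal when all $g_j\ne0$.

The characteristic matrix of (1) is $M(s)-e^{-sh}L(s)$, where $M=\operatorname{diag}(M_i)-\eta\,\mathbf e_2\mathbf e_1^\intercal$, $L=\operatorname{diag}(L_i)$, and

$$M_i(s)=s-a_i-[i=1]\sum_j\frac{g_j}{s+\alpha_j},\qquad L_i(s)=b_i-[i=1]\sum_j\frac{g_je^{-\alpha_jh}}{s+\alpha_j}.$$

The characteristic roots are the zeros of the entire functions $\delta_i=M_i-e^{-sh}L_i$. Define

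$$R_{ik}(s)=M_i(-s)M_k(s)-L_i(-s)L_k(s).$$

Its polynomial part and its residues give

$$\begin{gathered}R_{ik}(s)=-s^2+(a_k-a_i)s+a_ia_k-b_ib_k+[k=1]\rho_i(s)+[i=1]\rho_k(-s),\\ \rho_i(s)=\sum_jg_j\Big(1-\frac{\delta_i(\alpha_j)}{s+\alpha_j}\Big).\end{gathered}\tag{8}$$

A *mode* is a triple $\nu=(i,k,\lambda_\nu)$ with $R_{ik}(\lambda_\nu)=0$. We call $\lambda_\nu$ its exponent. Its *mirror* is the mode $\nu^\dagger=(k,i,-\lambda_\nu)$. If no residue in (8) vanishes, there are $n_0$ modes, counted with multiplicity. Six lemmas on these modes lead to Theorem 1.

**Lemma 1.** *Treat $a_i,b_i,g_j$ as indeterminates, and take the exponents in an algebraic closure of $\mathbb C(a,b,g)$.*

*(a) The zeros of each $R_{ik}$ are simple and transcendental over $\mathbb C$. If $\nu'\notin\{\nu,\nu^\dagger\}$, then $\lambda_\nu$ and $\lambda_{\nu'}$ are algebraically independent over $\mathbb C$.*

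*(b) For every mode $(i,k,\lambda)$, the four elements $M_i(-\lambda)$, $M_k(\lambda)$, $L_i(-\lambda)$, $L_k(\lambda)$ are nonzero.*

*Proof.* Since $R_{ki}(s)=R_{ik}(-s)$, let $i\ge k$. Consider the following coefficients of (8): the constant term, the coefficient $a_k-a_i$ if $i\neq k$, and the numbers $g_j\delta_i(\alpha_j)$ if $k=1$. Their Jacobian with respect to $b_k$, $a_k$ and $g$, respectively, is triangular at $g=0$. Its diagonal entries are $-b_i$, $1$ and $\delta_i(\alpha_j)$. These coefficients are therefore algebraically independent.

They are also polynomials in the zeros of $R_{ik}$. If $i\ne k$, there are as many coefficients as zeros. If $i=k$, there are as many coefficients as pairs $\pm\lambda$ of zeros. Hence the zeros, one from each pair when $i=k$, are algebraically independent. This proves (a) for modes with the same index set $\{i,k\}$.

If one of the elements in (b) vanished, both products in $R_{ik}(\lambda)$ would vanish. Some $a_l$ and some $b_{l'}$ would then lie in $\mathbb C(g,\lambda)$. This is impossible, because that field has transcendence degree at most $n_d+1$.

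Finally, suppose an index $l$ of $\nu=(i,k,\lambda_\nu)$ is not an index of $\nu'$. By (b), $R_{ik}(\lambda_\nu)=0$ is a polynomial equation for $b_l$ with nonzero leading coefficient. Thus $\lambda_\nu$ is transcendental over the field generated by the other parameters. The nonconstant element $\lambda_{\nu'}$ is algebraic over that field, which completes (a). ∎

Call $\xi$ *simple* if no residue in (8) vanishes, the $n_0$ exponents are distinct and differ from all $\pm\alpha_j$, and (b) holds at $\xi$. By Lemma 1, these conditions hold outside the zero set of a nonzero polynomial not involving $\eta$. Simple points are thus open and dense in the family, and also in its slice $\eta=0$.

At a simple point satisfying the spectrum condition, put

$$z_\nu=\frac{M_k(\lambda_\nu)}{L_k(\lambda_\nu)}=\frac{L_i(-\lambda_\nu)}{M_i(-\lambda_\nu)},\qquad t_\nu=\frac1{1-z_\nu e^{\lambda_\nu h}}.$$

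The last denominator is nonzero, since otherwise $\delta_k(\lambda_\nu)=\delta_i(-\lambda_\nu)=0$. We have

$$z_{\nu^\dagger}=z_\nu^{-1},\qquad t_{\nu^\dagger}=1-t_\nu,\qquad t_\nu e^{\lambda_\nu h}=(t_\nu-1)/z_\nu.\tag{9}$$

Define $\mathcal R(s)X=M(-s)^\intercal XM(s)-L(-s)^\intercal XL(s)$ and $J(s)=\mathcal R(s)^{-1}Q$. The operator $\mathcal R$ is triangular with diagonal entries $R_{ik}$. Explicitly, for $i,k\ge2$,

$$\begin{gathered}
J_{ik}=\frac{Q_{ik}}{R_{ik}},\qquad J_{i1}=\frac{Q_{i1}+\eta M_i(-s)J_{i2}}{R_{i1}},\qquad J_{1k}=\frac{Q_{1k}+\eta M_k(s)J_{2k}}{R_{1k}},\\
J_{11}=\frac{Q_{11}+\eta M_1(s)J_{21}+\eta M_1(-s)J_{12}-\eta^2J_{22}}{R_{11}}.
\end{gathered}\tag{10}$$

At a simple point, $\lambda_\nu$ is a simple zero of $\det\mathcal R$. Hence $\mathcal X_\nu=\ker\mathcal R(\lambda_\nu)$ is a line, and $J$ has at most a simple pole at $\lambda_\nu$. Its residue $U_\nu(Q)$ lies in $\mathcal X_\nu$. For $\eta=0$,

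$$U_\nu(Q)=\frac{Q_{ik}}{R_{ik}'(\lambda_\nu)}\,\mathbf e_i\mathbf e_k^\intercal.\tag{11}$$

**Lemma 2.** *At a simple point satisfying the spectrum condition,*

$$P_Q(\tau)=\sum_\nu t_\nu U_\nu(Q)e^{\lambda_\nu\tau}.\tag{12}$$

*Proof.* The triangular matrices $M(\lambda_\nu)-z_\nu L(\lambda_\nu)$ and $z_\nu M(-\lambda_\nu)-L(-\lambda_\nu)$ are singular. Let $p^\intercal$ and $q^\intercal$ be respective left null vectors. Then $X=qp^\intercal$ satisfies

$$X\big(M(\lambda_\nu)-z_\nu L(\lambda_\nu)\big)=0,\qquad \big(z_\nu M(-\lambda_\nu)-L(-\lambda_\nu)\big)^\intercal X=0.\tag{13}$$

These equations imply $\mathcal R(\lambda_\nu)X=0$. So $X$ spans $\mathcal X_\nu$, and $U_\nu=U_\nu(Q)$ also satisfies (13).

By (8) and (10), $J_{i1}(-\alpha_j)=J_{1i}(\alpha_j)=0$ for $i\ge2$. The numerator of $J_{11}$ is therefore holomorphic at $\pm\alpha_j$, where $R_{11}$ has poles. Thus $J$ is holomorphic at these points, and

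$$J(-\alpha_j)\mathbf e_1=0,\qquad \mathbf e_1^\intercal J(\alpha_j)=0.\tag{14}$$

Since $J(s)=-Qs^{-2}+O(s^{-3})$ at infinity,

$$J(s)=\sum_\nu\frac{U_\nu}{s-\lambda_\nu},\qquad\sum_\nu U_\nu=0,\qquad\sum_\nu\lambda_\nu U_\nu=-Q.\tag{15}$$

Let $\Omega_1$ be the sum in (12), let $\Omega_2=\sum_\nu z_\nu t_\nu U_\nu e^{\lambda_\nu\tau}$, and define $\Omega_3,\dots,\Omega_6$ by (5). Integration gives

$$\begin{aligned}
(\Omega_3+\Omega_4)B_d&=\sum_{\nu,j}g_j\,\frac{t_\nu(1-z_\nu e^{-\alpha_jh})e^{\lambda_\nu\tau}-e^{-\alpha_j\tau}}{\lambda_\nu+\alpha_j}\,U_\nu\mathbf e_1\mathbf e_1^\intercal,\\
B_d^\intercal(\Omega_5+\Omega_6)&=\sum_{\nu,j}g_j\,\frac{t_\nu(z_\nu-e^{-\alpha_jh})e^{\lambda_\nu\tau}+e^{\alpha_j(\tau-h)}}{\alpha_j-\lambda_\nu}\,\mathbf e_1\mathbf e_1^\intercal U_\nu.
\end{aligned}$$

The terms in $e^{\pm\alpha_j\tau}$ cancel by (14) and (15). The first two equations of (4a) then reduce to (13). Also $\Omega_1(\tau)-\Omega_2(\tau+h)=\sum_\nu U_\nu e^{\lambda_\nu\tau}$, so (4b) follows from (15). Uniqueness for (4) proves (12). ∎

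**Lemma 3.** *On an open dense set of simple points, the following hold.*

*(a) No $U_\nu$ vanishes identically on $\mathbb S^n$.*

*(b) If $n\ge2$ and $\nu=(i,1,\lambda)$, the map $Q\mapsto(U_\nu(Q),U_{\nu^\dagger}(Q))$ has rank two on $\mathbb C^{n\times n}$.*

*Proof.* Both conditions are open. By (10), $U_\nu$ is polynomial in $\eta$. So (11) gives (a), and (b) for $i\ge2$, for all but finitely many $\eta$.

Let $i=1$ and $z=z_\nu$. Take the $(1,1)$ entries of $U_\nu(Q)$ and $U_{\nu^\dagger}(Q)$, multiplied by $R_{11}'(\lambda)$. For $Q=\mathbf e_1\mathbf e_1^\intercal$ they are $(1,-1)$. For $Q=\mathbf e_1\mathbf e_2^\intercal$ we have $J_{11}=\eta M_1(-s)/(R_{12}R_{11})$, and they are

$$\Big(\frac{\eta}{\lambda-a_2-zb_2},\ \frac{-\eta}{-\lambda-a_2-z^{-1}b_2}\Big).$$

These two vectors are independent unless $\eta=0$ or $2\lambda=(z-z^{-1})b_2$. Here $\lambda\ne0$, and neither $\lambda$ nor $z$ depends on $b_2$. The second equation thus excludes at most one value of $b_2$. ∎

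The next lemma is the only place where the algebraic form of (3) is used. It relies on a theorem of Ax [11, Thm. 3] in the following form. If $y_1,\dots,y_r$ are complex-valued analytic functions of $\xi$ on a ball, linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+\operatorname{rank}(\partial y/\partial\xi).$$

**Lemma 4.** *Let an algebraic auxiliary system be valid on $\mathcal D$. Among the $\xi$ whose data lie in $\mathcal D$, there is a dense set $\mathcal G$ of points that satisfy Lemma 3 and have the following property. For every mode $\nu$ and every $Q$ in the complex span of $\mathcal Q$, there are $u,v\in\mathbb C^N$ with*

$$\begin{gathered}F_1u+F_2v=0,\\ \mathcal Ou=U_\nu(Q)e^{\lambda_\nu\tau}-U_{\nu^\dagger}(Q)e^{-\lambda_\nu\tau},\\ \mathcal Ov=z_\nu^{-1}U_\nu(Q)e^{\lambda_\nu\tau}-z_\nu U_{\nu^\dagger}(Q)e^{-\lambda_\nu\tau}.\end{gathered}\tag{16}$$

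*Proof.* A semialgebraic function is analytic and algebraic on a dense open set [12]. Every ball of the $\xi$ in question therefore contains a ball $\mathcal B$ on which Lemma 3 holds and on which $E,F_1,F_2,G,H,\lambda_\nu,z_\nu,U_\nu$ are analytic and algebraic over $\mathbb C(\xi)$. Let $\mathbb M$ be the fraction field of the complex-valued analytic functions on $\mathcal B$. Let $\mathbb A\subset\mathbb M$ be the subfield of elements algebraic over $\mathbb C(\xi)$.

Choose one mode from each mirror pair. We claim that $1$ and the corresponding $t_\nu$ are linearly independent over $\mathbb A$.

The functions $h\lambda_\nu$ and the coordinates of $\xi$ generate, modulo constants, a free abelian group. Let $y_1,\dots,y_r$ represent a basis. Both $\operatorname{rank}(\partial y/\partial\xi)$ and the transcendence degree of $\mathbb C(y)$ equal the dimension of $\xi$. By Ax's theorem, the $e^{y_l}$ are algebraically independent over $\mathbb C(y)$, and hence over $\mathbb A$.

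In the factorial ring $\mathbb A[e^{\pm y_1},\dots,e^{\pm y_r}]$, each $1-z_\nu e^{\lambda_\nu h}$ is a binomial. By Lemma 1(a), the Newton polytopes of the chosen binomials are nondegenerate, pairwise nonparallel segments. The Newton polytope of a factor is a Minkowski summand, so the binomials are pairwise coprime nonunits. Clear denominators in a relation $c_0+\sum c_\nu t_\nu=0$ over $\mathbb A$. The $\nu$th binomial must then divide $c_\nu$, so $c_\nu=0$. This proves the claim.

Fix $\nu$. By the claim and (9), there is an $\mathbb A$-linear map $\ell:\mathbb M\to\mathbb A$ with

$$\ell(1)=0,\qquad\ell(t_\nu)=1,\qquad\ell(t_{\nu^\dagger})=-1,\qquad \ell(t_{\nu'})=0\ \text{ for all other }\nu'.$$

Let $w$ solve (3) for a fixed $Q\in\mathcal Q$. The entries of $w(0)=K^+G\,vec(Q)$ and $w(h)$ lie in $\mathbb M$. By (9) and (12), for all $p\ge0$,

$$HE^pw(0)=\sum_{\nu'}\lambda_{\nu'}^p\,t_{\nu'}\,vec(U_{\nu'}),\qquad HE^pw(h)=\sum_{\nu'}\lambda_{\nu'}^p\,\frac{t_{\nu'}-1}{z_{\nu'}}\,vec(U_{\nu'}).$$

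Apply $\ell$ entrywise to these identities and to the boundary condition in (3). The vectors $u=\ell(w(0))$ and $v=\ell(w(h))$ then satisfy (16) wherever their denominators are nonzero. Doing this for all modes and a basis of $\mathcal Q$ excludes a nowhere dense subset of $\mathcal B$. Other $Q$ follow by linearity. ∎

The pair $(u,v)$ in (16) multiplies a mode by $z_\nu^{-1}$, whereas the differential equation multiplies it by $e^{\lambda_\nu h}$. We now make these two factors meet at a stable system.

**Definition 2.** A point $\xi_*$ with $\eta=0$ is *resonant* if:

1. the system (1) is exponentially stable;
2. $g_j\ne0$ and $\delta_i(\alpha_j)=0$ for all $i,j$;
3. the quadratic polynomials $R_{ik}^*$, to which (8) then reduces, do not vanish at any $\pm\alpha_j$.

**Lemma 5.** *For all $h>0$ and $n,n_d\ge1$, the $\alpha_j$ can be chosen so that a resonant point exists.*

*Proof.* The function $s+2-e^{-sh}$ has infinitely many zeros. All lie in the open left half-plane, and exactly one is real. Let the $\alpha_j$ be $n_d$ of them, forming a set closed under conjugation. The function is negative at $-\sqrt3$, so $\alpha_j^2\ne3$. Write

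$$\prod_j\frac{s-\alpha_j}{s+\alpha_j}=1+\sum_j\frac{r_j}{s+\alpha_j},\qquad r_j\ne0.$$

For small $\varepsilon>0$, take $b_i=1$ for all $i$, $a_i=-2$ for $i\ge2$, and

$$g_j=\frac{\varepsilon r_j}{\alpha_j^2-3},\qquad a_1=-2+\varepsilon+\sum_jg_j(\alpha_j+2).$$

These are real data, and $\delta_i(\alpha_l)=0$ for $i\ge2$. Using $e^{-\alpha_jh}=\alpha_j+2$, we also get

$$\delta_1(\alpha_l)=-\varepsilon-\sum_jg_j\Big(\alpha_j+2+\frac{1-(\alpha_l+2)(\alpha_j+2)}{\alpha_l+\alpha_j}\Big)=-\varepsilon\Big(1+\sum_j\frac{r_j}{\alpha_l+\alpha_j}\Big)=0.$$

For small $\varepsilon$ we have $a_i+|b_i|+\int_{-h}^0\|A_D\|\,d\theta<0$, which excludes roots with $\operatorname{Re}s\ge0$. Finally, $R_{ik}^*(s)\to3-s^2$ as $\varepsilon\to0$, which gives the third condition. ∎

**Lemma 6.** *Let $\xi_*$ be resonant, and let $\mathcal G$ be a set of simple points that is dense near $\xi_*$. There are a constant $\mu$ and a sequence in $\mathcal G$ tending to $\xi_*$ along which the following hold for every $\beta\in\{\pm\alpha_j\}$.*

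*(a) The exponents of a set $\mathcal N_\beta$ of exactly $n$ modes tend to $\beta$, and all other exponents stay away from $\beta$. The set $\mathcal N_{-\alpha_j}$ has one mode $(i,1,\lambda)$ for each $i$, and $\mathcal N_{\alpha_j}$ consists of their mirrors.*

*(b) For $\nu\in\mathcal N_\beta$, $\gamma_\nu:=z_\nu^{-1}-e^{\lambda_\nu h}\to0$.*

*(c) Given $X_\nu\in\mathcal X_\nu$ for $\nu\in\mathcal N_\beta$, there is a complex symmetric $Q$ with $t_\nu U_\nu(Q)=X_\nu$ for all these $\nu$, and*

$$\|Q\|\le\mu\max_\nu\|X_\nu\|,\qquad\max_\nu\|X_\nu\|\le2\Big\|\sum_\nu X_\nu\Big\|.$$

*Proof.* Let $D_{ik}=\prod_j(s+\alpha_j)^{[k=1]}(s-\alpha_j)^{[i=1]}$. The polynomial $D_{ik}R_{ik}$ has leading coefficient $-1$ and tends to $D_{ik}R_{ik}^*$. This gives (a) along any sequence of simple points tending to $\xi_*$.

Let $\nu=(i,1,\lambda)\in\mathcal N_{-\alpha_j}$, and evaluate all limits at $\xi_*$. We have

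$$(\lambda+\alpha_j)M_1(\lambda)\to-g_j,\qquad(\lambda+\alpha_j)L_1(\lambda)\to-g_je^{-\alpha_jh}.$$

Thus $z_\nu\to e^{\alpha_jh}$, which proves (b) for $\nu$ and $\nu^\dagger$.

The derivative of $(s+\alpha_j)R_{i1}(s)$ at $\lambda$ equals $(\lambda+\alpha_j)R_{i1}'(\lambda)$ and tends to $R_{i1}^*(-\alpha_j)$. Stability gives $\delta_1(-\alpha_j)\ne0$. Therefore

$$\frac{t_\nu}{R_{i1}'(\lambda)}=-\frac{e^{-\lambda h}L_1(\lambda)}{\delta_1(\lambda)R_{i1}'(\lambda)}\ \longrightarrow\ \frac{g_j}{\delta_1(-\alpha_j)R_{i1}^*(-\alpha_j)}\ne0.\tag{17}$$

The corresponding quantity for $\nu^\dagger$ is $(t_\nu-1)/R_{i1}'(\lambda)$. It has the same limit, because $1/R_{i1}'(\lambda)\to0$.

Now take a simple point near $\xi_*$ with $\eta=0$. By (11), the lines $\mathcal X_\nu$, $\nu\in\mathcal N_\beta$, are mutually orthogonal. Restrict $Q$ to the $n$-dimensional space of complex symmetric matrices supported on the first row and column. By (11) and (17), $Q\mapsto(t_\nu U_\nu(Q))_{\nu\in\mathcal N_\beta}$ maps this space onto the direct sum of those lines. Its inverse is bounded by a constant $\mu/2$ that does not depend on the point.

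The lines and the map are continuous at a simple point. Hence (c) holds at all sufficiently close points of $\mathcal G$. Letting the simple point tend to $\xi_*$ produces the sequence. ∎

**Theorem 1.** *For all $h>0$ and $n,n_d\ge1$ there are $A_d$, $B_d$ and data $d_*$, defining an exponentially stable system with a minimal kernel realization, with the following property. Let an algebraic auxiliary system with $N$ states be valid on a neighborhood of $d_*$. Then:*

*(a) $N\ge2n^2+2nn_d$.*

*(b) If it is regular there, $N\ge2n^2+3nn_d$.*

*(c) If it is regular there, $n\ge2$ and $\mathcal Q=\mathbb R^{n\times n}$, then $N\ge2n^2+4nn_d$.*

*Any resonant point can serve as $d_*$.*

*Proof.* Take a resonant point, which exists by Lemma 5, and take $\mathcal G$ from Lemma 4.

*Observable states.* The range of $\mathcal O$ is closed under differentiation and contains $P_Q$ for all $Q\in\mathbb S^n$. At a point of $\mathcal G$ the exponents are distinct. By Lemmas 2 and 3(a), the range therefore contains $\mathcal X_\nu e^{\lambda_\nu\tau}$ for every mode. Thus $\operatorname{rank}\mathcal O\ge n_0$ on $\mathcal G$, which proves (a).

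*Two estimates.* Assume regularity and move along the sequence of Lemma 6. The constants $\mu_1,\mu_2,\mu_3$ below do not depend on the position in the sequence. After passing to a subsequence, $E$ converges.

Around each $\beta\in\{\pm\alpha_j\}$ choose a small circle that avoids the spectrum of $\lim E$ and eventually encloses exactly the exponents of $\mathcal N_\beta$. The Riesz projections $\Pi_\beta$ of $E$ for these circles converge, so they are bounded. If $\mathcal Ow=\sum_\nu X_\nu e^{\lambda_\nu\tau}$, integrating $e^{s\tau}H(sI-E)^{-1}w$ around the circle gives

$$\mathcal O\Pi_\beta w=\sum_{\nu\in\mathcal N_\beta}X_\nu e^{\lambda_\nu\tau}.\tag{18}$$

Let $\mathcal N=\bigcup_\beta\mathcal N_\beta$ and $\mathcal X=\bigoplus_{\nu\in\mathcal N}\mathcal X_\nu$. For $X\in\mathcal X$, put $\|X\|=\max_\nu\|X_\nu\|$ and $\varphi_X=\sum_\nu X_\nu e^{\lambda_\nu\tau}$. Evaluating (18) at $\tau=0$ and using Lemma 6(c) gives

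$$\mathcal Ou=\varphi_X\quad\Longrightarrow\quad\|X\|\le\mu_1\|u\|.\tag{19}$$

Conversely, given $X$, let $Q_\beta$ be the weight that Lemma 6(c) assigns to its components in $\mathcal N_\beta$. By (12) and (18), the vector $\sum_\beta\Pi_\beta K^+G\,vec(Q_\beta)$ has output $\varphi_X$. Its norm is at most $\mu_2\|X\|$. The preimage of $\varphi_X$ orthogonal to $\ker\mathcal O$ is the shortest one, so

$$\mathcal Oy=\varphi_X,\quad y\perp\ker\mathcal O\quad\Longrightarrow\quad\|y\|\le\mu_2\|X\|.\tag{20}$$

*Unobservable states.* Put $\kappa=1$ in case (b) and $\kappa=2$ in case (c). The set $\mathcal N$ consists of $nn_d$ mirror pairs. Let $\mathcal V\subset\mathcal X$ be the complex span of the elements that equal $(U_\nu(Q),-U_{\nu^\dagger}(Q))$ on one pair, for some $Q\in\mathcal Q$, and vanish elsewhere. By Lemma 3, $\dim\mathcal V\ge\kappa nn_d$.

Apply Lemma 4 to a basis of $\mathcal V$ made of such elements. This gives linear maps $X\mapsto u$ and $X\mapsto v$ on $\mathcal V$ such that

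$$F_1u+F_2v=0,\qquad\mathcal Ou=\varphi_X,\qquad\mathcal Ov=\sum_\nu z_\nu^{-1}X_\nu e^{\lambda_\nu\tau}.$$

The vector $y=v-e^{Eh}u$ then satisfies

$$Ku=-F_2y,\qquad\mathcal Oy=\sum_\nu\gamma_\nu X_\nu e^{\lambda_\nu\tau}.$$

Suppose $y\perp\ker\mathcal O$. Then (19) and (20) give

$$\|X\|\le\mu_1\|u\|\le\mu_1\|K^+F_2\|\,\|y\|\le\mu_3\max_{\nu\in\mathcal N}|\gamma_\nu|\,\|X\|.$$

Far enough along the sequence, Lemma 6(b) forces $X=0$. The linear map sending $X$ to the orthogonal projection of $y$ on $\ker\mathcal O$ is therefore injective on $\mathcal V$. At such a point,

$$N=\operatorname{rank}\mathcal O+\dim\ker\mathcal O\ge n_0+\kappa nn_d.\qquad∎$$

### C. Systems Attaining the Bounds

The *reduced ODEc* has the $2n^2+3nn_d$ states $\Omega_1,\Omega_2,\Omega_3,\Omega_4,\Sigma$. Take the equations for $\Omega_3,\Omega_4$ from (4a), and those for $\Omega_1,\Omega_2,\Sigma$ from (6), with $\Gamma=\Omega_3+\Omega_4$. Impose (4b) together with

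$$\Omega_3(0)=\Omega_4(h)=0,\qquad(\Omega_1,\Omega_2,\Gamma,\Sigma)(0)=(\Omega_2^\intercal,\Omega_1^\intercal,\Sigma^\intercal,\Gamma^\intercal)(h).\tag{21}$$

All coefficients are polynomial in the data. There are more boundary conditions than states.

**Theorem 2.** *The reduced ODEc has a unique solution for every $Q\in\mathbb S^n$ if and only if the spectrum condition holds. In that case $\Omega_1=P$ on $[0,h]$.*

*Proof.* *Sufficiency.* By the second result quoted in Section III-A, the solution of (4) satisfies (21). This gives a solution with $\Omega_1=P$.

For uniqueness, note that (6) is invariant under the reflection

$$(\Omega_1,\Omega_2,\Gamma,\Sigma)(\tau)\mapsto(\Omega_2^\intercal,\Omega_1^\intercal,\Sigma^\intercal,\Gamma^\intercal)(h-\tau).$$

By (21), a solution and its reflection agree at $0$, and hence everywhere. Put $\Omega_5(\tau)=\Omega_4(h-\tau)^\intercal$ and $\Omega_6(\tau)=\Omega_3(h-\tau)^\intercal$. Then $\Omega_5+\Omega_6=\Sigma$, and $\Omega_1,\dots,\Omega_6$ solve (4). Uniqueness follows from that of (4).

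*Necessity.* We symmetrize the construction in [2, Thm. 1]. Let $v_1^\intercal$ and $v_2^\intercal$ be left null vectors of the characteristic matrix at $\lambda$ and $-\lambda$, with $v_1=v_2$ if $\lambda=0$. Put

$$\Omega_1(\tau)=v_2v_1^\intercal e^{\lambda\tau}+v_1v_2^\intercal e^{-\lambda\tau},\qquad\Omega_2(\tau)=\Omega_1(\tau-h)=\Omega_1(h-\tau)^\intercal.$$

With (5), this is a nonzero solution of (4) and (21) for $Q=0$. Its real or imaginary part is a nonzero real solution. ∎

**Corollary 1.** *Fix $h>0$ and $n,n_d\ge1$. Consider the least $N$ such that every pair $(A_d,B_d)$ admits an algebraic auxiliary system with at most $N$ states that is valid on all data satisfying the spectrum condition. This number is:*

*(a) $2n^2+2nn_d$ if regularity is not required, for either choice of $\mathcal Q$;*

*(b) $2n^2+3nn_d$ if regularity is required and $\mathcal Q=\mathbb S^n$;*

*(c) $2n^2+4nn_d$ if regularity is required, $n\ge2$ and $\mathcal Q=\mathbb R^{n\times n}$.*

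*The values in (b) and (c) are attained with polynomial coefficients.*

*Proof.* Theorem 1 gives the lower bounds. The reduced ODEc attains (b), and the ODEc attains (c).

For (a), it follows from (5) that (4) is equivalent to (6) with (4b) and two integral conditions of the kind used in [5]:

$$\Gamma(0)=\int_0^h\Omega_2(\tau)C_he^{A_d\tau}d\tau,\qquad\Sigma(h)=\int_0^h(C_de^{-A_d\tau})^\intercal\Omega_1(\tau)\,d\tau.\tag{22}$$

Let $w$ be the vectorized state of (6). Each integral in (22) is a linear function of $\int_0^h\omega\,d\tau$, with coefficients linear in $C_d$, where $\omega=vec(e^{\pm A_d\tau})\otimes w$. We have $\dot\omega=T\omega$ with $T$ affine in the data. If $T^D$ is the Drazin inverse of $T$, then

$$\int_0^h\omega\,d\tau=T^D\big(\omega(h)-\omega(0)\big)+\sum_{p\ge0}\frac{h^{p+1}}{(p+1)!}\,T^p(I-TT^D)\,\omega(0).$$

The terms with $p$ at least the order of $T$ vanish, and $T^D$ is a semialgebraic function of $T$. Thus (22) becomes a pair of two-point conditions with semialgebraic coefficients. ∎

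## IV. Analytic Solution

Although the reduced ODEc has extra boundary conditions, it can be solved through a square linear equation. Following [9], start at the midpoint. The solutions of its differential equations that satisfy the reflection condition in (21) are exactly those with

$$(\Omega_1,\Omega_2,\Omega_3,\Omega_4,\Sigma)(h/2)=\big(X,\ X^\intercal,\ Y,\ Z,\ (Y+Z)^\intercal\big).$$

Their values at $0$ and $h$ follow from $e^{\pm Eh/2}$. For symmetric $Q$, the remaining conditions read

$$\Omega_1(0)-\Omega_1(0)^\intercal+\dot\Omega_1(0)+\dot\Omega_1(0)^\intercal=-Q,\qquad\Omega_3(0)=0,\qquad\Omega_4(h)=0.\tag{23}$$

Indeed, the skew and symmetric parts of the first equation are the two conditions in (4b).

**Corollary 2.** *System (23) is a square linear system of order $n^2+2nn_d$ for $(X,Y,Z)$. It is nonsingular if and only if the spectrum condition holds.*

*Proof.* Its kernel corresponds to the solutions of the reduced ODEc with $Q=0$. By the proof of Theorem 2, this kernel is trivial exactly under the spectrum condition. ∎

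**Example 1.** Let $h=\ln2$ and

$$\dot x(t)=ax(t)+2\int_{-h}^0e^{-\theta}x(t+\theta)\,d\theta,$$

so that $A_d=-1$, $B_d=1$, $C_d=2$ and $C_h=4$. The system is stable for $a<-2$. Along (6), the function $\psi=\Omega_2+\Gamma-\Sigma/2$ satisfies $\dot\psi=\psi-(a+4)\Omega_2$. For $a\ne-4$, the first condition in (22) is therefore equivalent to

$$(a+4)\Gamma(0)=4\psi(0)-2\psi(h).$$

At $a=-4$ this equation holds for every solution of (6) and carries no information.

No other choice of boundary conditions avoids the degeneration. At $a=-4$ we have $\delta_1(-1)=0$ and $R_{11}^*(s)=20-s^2$, so the point is resonant. By Theorem 1, no algebraic auxiliary system with four states is regular on a neighborhood of $(A_0,A_1,C_d)=(-4,0,2)$. The reduced ODEc uses five states, and the ODEc uses six.

The Lyapunov matrix itself has no singularity there. For $Q=1$, passing to the limit in (12) by means of (17) gives

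$$P(\tau)=\frac{4\cosh\tau}{19(5-2\ln2)}+\frac1{2\lambda}\Big(e^{-\lambda\tau}-\frac{8\cosh\lambda\tau}{4+2^\lambda(14+3\lambda)}\Big),\qquad\lambda=\sqrt{20},$$

and $P(0)\approx0.1686$.

**Remark 1.** Theorem 1(b) shows that no continuous semialgebraic two-point conditions make (6) work for all stable systems and all kernels. A regular repair of [3] must therefore give up algebraic boundary conditions, as in [5], or add states, as in [2]. Treating resonance as a separate case does not restore conditioning. Any algebraic auxiliary system that is valid near $d_*$ with fewer than $2n^2+3nn_d$ states has an unbounded coefficient, or an unbounded $K^+$, in every neighborhood of $d_*$.

**Remark 2.** The reduced ODEc can be given as many boundary conditions as states on any compact set of data satisfying the spectrum condition. Multiply its boundary conditions by a polynomial matrix that approximates $K^+$ closely enough on that set. The resulting square boundary matrix is near the identity, so the solution is unchanged.

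## V. Conclusion

Among regular algebraic auxiliary systems, and in the worst case over kernels, the $2n^2+4nn_d$ states of [2] are optimal for arbitrary weights when $n\ge2$. For symmetric weights the optimum is $2n^2+3nn_d$. Two questions are not settled here. The first is the optimum for each individual pair $(A_d,B_d)$. The second is whether $2n^2+3nn_d$ can be attained, on all data satisfying the spectrum condition at once, by a regular two-point problem with exactly as many conditions as states.
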